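# How Many Rankings Do Random Users Receive? Tight Bounds for Dot-Product Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed dimension $d\ge2$, a dot-product model can represent $n^{\Theta(\min\{K,d\})}$ top-$K$ rankings of $n$ items. We determine how much of this capacity remains when the user vector is drawn at random.

For any fixed user distribution with a density and any fixed $\varepsilon\in(0,1)$, only $O(nK^{2d-3})$ rankings are needed to cover a $1-\varepsilon$ fraction of users, however the items are embedded. An explicit catalog attains this order. For standard Gaussian users, we also determine the largest entropy of the top-$K$ list up to absolute constant factors, for all $n$, $K$ and $d\ge2$. The upper bound holds for every log-concave density. In particular, suppose that $K\ge2$ and $n$ is at least a large fixed power of $K$. Then Gaussian users need dimension $\Theta(K\log n)$ to reach entropy $\frac23K\log n$, although dimension $2K$ makes every list representable.

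## 1 Introduction

Large recommender systems commonly score an item by the dot product of a user vector and an item vector. Ohsaka and Togashi [11] observed that short vectors reduce personalization and diversity, and they explained this by counting rankings. They showed that $n$ items in $\mathbb R^d$ admit at most $n^{\min\{K,2d\}}$ top-$K$ lists, and that cyclic polytopes give $n^{\Omega(d)}$ lists of length $d$. They concluded that expressive power grows exponentially with the dimension, and asked for finer bounds.

The polynomial growth in $n$ is well established. Cover [5] counted complete rankings. For fixed $d$, Clarkson and Shor [4] showed that the maximum number of unordered top sets of size at most $K$ has order $n^{\lfloor d/2\rfloor}K^{\lceil d/2\rceil}$. On the moment curve in $\mathbb R^{2K}$, every $K$-set can be retrieved [1, 16], and perturbing the query retrieves it in any order. Recent work on retrieval strengthens the requirement by imposing a score margin [17]. Bangachev et al. [3] proved that retrieving all $K$-sets with a margin of optimal order takes dimension $\Theta(K\log(n/K))$.

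In these results, a list counts as soon as one query produces it. A deployed model, however, serves a population. Variational autoencoders, for instance, put a Gaussian prior on the latent user representation [10]. This leads to our question: *if the item vectors are chosen as well as possible for a given population, how many rankings do its users actually receive?*

We show that, for a fixed population with a density, the answer is linear in $n$ in every fixed dimension. The dimension moves from the exponent of $n$ to the exponent of $K$. We then let the dimension grow and obtain tight entropy bounds for Gaussian users. We assume nothing about margins, norms or numerical precision.

The closest linear bounds that we know of concern Voronoi diagrams. Ordered $K$-nearest-neighbor diagrams have complexity $O(nK^3)$ in the plane (see [7]), which agrees with our bound at $d=3$. In higher dimensions, linear or near-linear size has been obtained by randomizing the sites [6] or by allowing approximate answers [8]. Here the items are arbitrary and the lists are exact. The probability of an individual ranking was studied algorithmically, under the name *stability*, by Asudeh et al. [2].

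## 2 Preliminary: Rankings of a Random User

Throughout, $n,d\ge2$ and $1\le K\le n$, and logarithms are natural. A *catalog* $V$ consists of distinct vectors $v_1,\dots,v_n\in\mathbb R^d$. A user $q\in\mathbb R^d$ receives the list $T_K(q)$ of the $K$ items with the largest $\langle q,v_i\rangle$, in decreasing order. We draw $q$ from a distribution $\mu$ with a density, so ties have probability zero. The catalog may depend on $\mu$.

We use two measures of variety:

- $\mathsf{nperm}_K^\varepsilon(V;\mu)$, for $\varepsilon\in(0,1)$, is the size of the smallest family of lists that contains $T_K(q)$ with probability at least $1-\varepsilon$.
- $H_K(V;\mu)$ is the Shannon entropy of $T_K(q)$. It equals the mutual information between the user and the list, and is at most $K\log n$.

Let $\gamma$ be the standard Gaussian distribution, and put $H^*(n,K,d)=\sup_VH_K(V;\gamma)$.

We call $\mu$ *log-concave* if it has a density whose logarithm is concave. Examples are nondegenerate Gaussians and uniform distributions on convex bodies. This class is closed under conditioning on convex sets and under taking marginals [12].

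## 3 Motivating Observation

An example shows how far apart representable and likely rankings can be. Let $t_i=2\pi i/n$ and
$$v_i=(\cos t_i,\ \sin t_i,\ \cos2t_i,\ \sin2t_i)\in\mathbb R^4 .$$
Up to an additive constant, a user is a trigonometric polynomial of degree at most two. The polynomial $-(1-\cos(t-t_i))(1-\cos(t-t_j))$ is maximal exactly at $t_i$ and $t_j$. Perturbing it shows that all $n(n-1)$ top-2 lists are representable.

A Gaussian user's polynomial almost surely has a unique maximum and is unimodal near it. For large $n$, its two best items are therefore neighbors on the circle. Thus $2n$ lists cover a $1-o(1)$ fraction of users. One might hope that a better catalog would spread the users over quadratically many lists. We will see that no catalog in fixed dimension does.

## 4 Theoretical Investigation

This section summarizes our two groups of results. Appendix A contains the precise statements and complete proofs.

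**Counting the Rankings That Cover Most Users (cf. Appendix A.1).** We first fix the population and let the catalog and the list length vary.

**Theorem 4.1** (informal; see Theorems A.1 and A.2). *Fix $\varepsilon\in(0,1)$ and a distribution $\mu$ with a density on $\mathbb R^d$.*

- ***Upper bound:*** *Every catalog satisfies $\mathsf{nperm}^\varepsilon_K=O(nK^{2d-3})$.*
- ***Lower bound:*** *For all $K\le n$, some catalog satisfies $\mathsf{nperm}^\varepsilon_K=\Omega(nK^{2d-3})$.*

*These constants depend on $\mu$ and $\varepsilon$. For log-concave $\mu$, the upper bound $(n/K)(CK^2/\varepsilon^4)^d$ holds with an absolute constant $C$.*

The proof bounds the total surface area of the ranking regions rather than their number. A sample of $O(n/K)$ items divides the users into convex cells. Within each cell we measure area in a norm adapted to that cell, which makes its shape irrelevant. The ranking regions inside a typical cell then have total area $O(K^2)$ times that of the cell. By an isoperimetric inequality, very small regions hold little volume.

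**Entropy in Growing Dimension (cf. Appendix A.2).** Practical dimensions often exceed $\log n$, so we next treat all three parameters together.

**Theorem 4.2** (informal; see Theorem A.5 and Corollary A.6). *For standard Gaussian users, with absolute constants,*
$$H^*(n,K,d)=\Theta\!\left(\log n+\min\{K,d\}\log K+d\log\Bigl(1+\frac{K\log n}{d}\Bigr)\right).$$
*The upper bound holds for all log-concave populations. If $K\ge2$ and $n$ is at least a large fixed power of $K$, the least dimension with $H^*\ge\frac23K\log n$ is $\Theta(K\log n)$.*

The main tool is an entropy analogue of the Sauer–Shelah lemma (Claim A.7). If $Y_1,\dots,Y_m$ indicate whether a log-concave vector in $\mathbb R^d$ lies in each of $m$ halfspaces, then
$$H(Y_1,\dots,Y_m)\le9d\log\Bigl(1+\frac1d\sum_iH(Y_i)\Bigr).$$
The usual count of sign patterns involves the number of halfspaces. Here the sum of their entropies replaces it.

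## 5 Discussion and Future Direction

**Role of the Population.** Some restriction on $\mu$ is necessary. In the example of Section 3, a density designed for each $n$ can give equal weight to all $n(n-1)$ lists. Theorem 4.1 shows that neither a single density nor a sequence of log-concave densities can do so as $n$ grows. Our results concern the variety of lists, and they make no claim about accuracy.

**Randomized Exploration.** A system may perturb a user's vector with Gaussian noise to collect new feedback. The perturbed vector is log-concave for every mean and every nonsingular covariance. Our bounds therefore also limit the variety of lists that this exploration produces from a fixed catalog.

**Sharper Constants.** For large $n$, we show that $H^*-\log n$ lies between $\frac{d-3}2\log K-O(\log d)$ and $(2d-1)\log K+O(d)$. We leave open the right coefficient of $d\log K$ when $K$ is small relative to $d$. We have not optimized the dependence on $\varepsilon$.

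## 6 Conclusion

For a fixed population with a density, the $n^{\min\{K,2d\}}$ bound of [11] improves to $O(nK^{2d-3})$ once any fixed positive fraction of users is set aside, and this order is best possible. For Gaussian users and catalogs much larger than the lists, high-entropy recommendation takes a factor $\Theta(\log n)$ more dimensions than representability does.

## A Formal Statements and Proofs

The letters $C$ and $c$ denote positive absolute constants unless a dependence is indicated.

### A.1 Number of Rankings That Cover Most Users

**Theorem A.1.** *Let $V$ be any catalog and $\varepsilon\in(0,1)$.*

*(a) If $\mu$ has a density, then $\mathsf{nperm}_K^\varepsilon(V;\mu)\le C_{\mu,\varepsilon}\,nK^{2d-3}$.*

*(b) If $\mu$ is log-concave, then*
$$\mathsf{nperm}_K^\varepsilon(V;\mu)\le\frac nK\Bigl(\frac{CK^2}{\varepsilon^4}\Bigr)^d,\qquad H_K(V;\mu)\le\log\frac nK+2d\log K+Cd .$$

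**Theorem A.2.** *For all $n,K,d$, there is a catalog $V$ such that $\mathsf{nperm}^\varepsilon_K(V;\mu)\ge c_{\mu,\varepsilon}\,nK^{2d-3}$ for every $\mu$ with a density and every $\varepsilon\in(0,1)$.*

We need three facts from convex geometry [13, Chs. 5 and 7]. Let $W\subset\mathbb R^D$ be an origin-symmetric convex body with support function $h_W$. For a piece $Z$ of a hyperplane or of the boundary of a convex body, with unit normal $\nu$, put
$$\omega(Z)=\int_Zh_W(\nu)\,d\mathcal H^{D-1}.$$
For convex bodies $E\subseteq E'$:

- **(F1)** $\omega(\partial E)\ge D\operatorname{vol}(E)^{1-1/D}\operatorname{vol}(W)^{1/D}$. This is Minkowski's first inequality.
- **(F2)** $\omega(\partial E)\le\omega(\partial E')$, by monotonicity of mixed volumes.
- **(F3)** If $Z$ is the intersection of $E$ with a supporting hyperplane, then $\omega(Z)\le\omega(\partial E\setminus Z)$. This holds because $\int_{\partial E}\nu=0$ and $h_W$ is a norm.

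For $D=1$, the measure $\mathcal H^0$ counts points and all three facts are immediate.

Let $g_1,\dots,g_m$ be affine functions on $\mathbb R^D$ for which the sets $\{g_a=0\}$ and $\{g_a=g_b\}$, $a<b$, are pairwise distinct hyperplanes. Let $N(x)$ be the number of functions positive at $x$. Let $\tau(x)$ list the $\min\{K,N(x)\}$ largest of them in decreasing order. The values of $\tau$ divide a convex body $Q$ into *classes*, which are convex up to null sets.

**Claim A.3.** *For $\delta\in(0,1)$ and $t>0$, the classes of volume less than $t^{-D}\operatorname{vol}(Q)$ have total volume at most*
$$\delta\operatorname{vol}(Q)+\frac2{\delta t}\int_Q(1+8KN).$$

*Proof.* **Choosing the norm.** We use a classical averaging argument [14]. By Fubini's theorem,
$$\int_Q\operatorname{vol}\bigl(Q\cap(2z-Q)\bigr)\,dz=2^{-D}\operatorname{vol}(Q)^2 .$$
After a translation, $W=Q\cap(-Q)$ therefore has volume at least $2^{-D}\operatorname{vol}(Q)$. Define $\omega$ using this $W$.

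**Choosing the boundary.** The coarea formula for the gauge of $Q$ gives, for $f\ge0$,
$$\int_Qf=\int_0^1\int_{\partial(sQ)}f\,h_Q(\nu)\,d\mathcal H^{D-1}\,ds .$$
Since $h_W\le h_Q$, there is an $s\in(1-\delta/D,1)$ such that $Q'=sQ$ satisfies
$$\int_{\partial Q'}(1+8KN)\,d\omega\le\frac D\delta\int_Q(1+8KN).\tag{1}$$
Also $\operatorname{vol}(Q\setminus Q')\le\delta\operatorname{vol}(Q)$.

**Bounding the walls.** Up to $\mathcal H^{D-1}$-null sets, $\tau$ changes in the interior of $Q'$ only across the following subsets of that interior:
$$Z_b=\{g_b=0\},\qquad Z_{ab}=\{g_a=g_b>0,\text{ and fewer than }K\text{ functions are larger}\}.$$
Fix $b$. Let $\Gamma_b=Q'\cap\{g_b\ge0\}$ and $\beta_b=\omega(\partial Q'\cap\{g_b>0\})$. If $\Gamma_b$ has empty interior, then $Z_b$ and all $Z_{ab}$ are empty. Otherwise (F3) gives
$$\omega(Z_b)\le\beta_b,\qquad\omega(\partial\Gamma_b)\le2\beta_b .$$

We now apply the sampling method of Clarkson and Shor [4] to surface area. Put each $a\ne b$ into a set $S$ independently with probability $1/K$, and let
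$$\Gamma_b(S)=\{x\in\Gamma_b:\ g_b(x)\ge g_a(x)\text{ for all }a\in S\}.$$
Consider a point of $Z_{ab}$ lying on no other hyperplane. Suppose that $S$ contains $a$ and none of the larger functions. Then $\Gamma_b(S)$ is a convex body with this point on its boundary. This happens with probability at least $\frac1K(1-\frac1K)^{K-1}\ge\frac1{eK}$. Taking expectations and using (F2),
$$\sum_{a\ne b}\omega(Z_{ab})\le eK\,\omega(\partial\Gamma_b)\le2eK\beta_b .$$

Let $E$ range over the closures of the classes intersected with $Q'$, keeping those of positive volume. Almost every wall point borders at most two of them. Since $2+2eK\le8K$,
$$\sum_E\omega(\partial E)\le\omega(\partial Q')+2\sum_b\omega(Z_b)+\sum_b\sum_{a\ne b}\omega(Z_{ab})\le\int_{\partial Q'}(1+8KN)\,d\omega .$$

**Isoperimetry.** Combining this with (1), (F1) and the volume of $W$ yields
$$\sum_E\operatorname{vol}(E)^{1-1/D}\operatorname{vol}(Q)^{1/D}\le\frac2\delta\int_Q(1+8KN).$$
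If $\operatorname{vol}(E)<t^{-D}\operatorname{vol}(Q)$, then its term is at least $t\operatorname{vol}(E)$. Dividing by $t$ and adding $\operatorname{vol}(Q\setminus Q')$ proves the claim. ∎

**Claim A.4.** *Let $X$ be uniform on a convex body $B\subset\mathbb R^D$, and rank $n$ items by distinct affine scores $\ell_1,\dots,\ell_n$. With probability at least $1-\varepsilon$, the top-$K$ list of $X$ belongs to a fixed family of size at most*
$$M=\Bigl(\frac nK+\frac4\varepsilon\Bigr)\Bigl(\frac{2^{10}K^2}{\varepsilon^3}\Bigr)^D .$$

*Proof.* Normalize $\operatorname{vol}(B)=1$. Add a dummy score $\ell_0$ lying strictly below all the others on $B$. The total probability of the $\lfloor M\rfloor$ likeliest lists is continuous in the coefficients of the scores. We may thus assume that the sets $\{\ell_a=\ell_b\}$ are pairwise distinct hyperplanes. Set
$$p=\frac\varepsilon{4K},\qquad\delta=\frac\varepsilon4,\qquad t=\frac{2^{10}K^2}{\varepsilon^3},\qquad\eta=\frac\varepsilon{4(1+pn)} .$$

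Let $R$ contain $0$, and each real item independently with probability $p$. For $j\in R$, let $Q_j\subseteq B$ be the convex cell on which $j$ is the best member of $R$. On each $Q_j$ of positive volume, define $N$ and $\tau$ from the functions $\ell_i-\ell_j$, $i\in[n]\setminus\{j\}$. For fixed $x$, the number $N(x)$ counts the items preceding the first sampled one. Hence $\mathbb E_RN(x)\le(1-p)/p$.

Consider three events over the choice of $X$ and $R$.

1. $N(X)<K$. This has probability at most $pK=\varepsilon/4$.
2. The cell of $X$ has volume less than $\eta$. This has probability at most $\eta\,\mathbb E|R|=\varepsilon/4$.
3. The class of $X$ occupies less than a $t^{-D}$ fraction of its cell. Summing Claim A.3 over the cells bounds this probability by $\delta+\frac2{\delta t}\cdot\frac{8K}p=\varepsilon/2$.

Suppose that none of them occurs. Then $\tau(X)$ has length $K$, so it is the true top-$K$ list throughout the class of $X$. That list has probability at least $\eta t^{-D}=1/M$. The lists of probability at least $1/M$ form a family that does not depend on $R$ and has at most $M$ members. ∎

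*Proof of Theorem A.1.* (a) The list depends only on $q/\|q\|_\infty$, which has a density on the boundary of $[-1,1]^d$. Approximate this distribution, within total variation $\varepsilon/2$, by a finite mixture of uniform distributions on $(d-1)$-dimensional cubes inside the facets. The number of cubes depends only on $\mu$ and $\varepsilon$. On each cube the scores are distinct affine functions. Claim A.4, with $D=d-1$ and error $\varepsilon/2$, gives $O_{d,\varepsilon}\bigl((n/K)K^{2d-2}\bigr)$ lists per cube. Take their union.

(b) Let $f$ be the upper semicontinuous density of $\mu$, maximal at $x_0$. For $k\ge1$, put
$$B_k=\{f\ge2^{-k}f(x_0)\},\qquad w_k=2^{-k}f(x_0)\operatorname{vol}(B_k),$$
and let $\mu_k$ be uniform on $B_k$. Summing a geometric series gives
$$f\le\sum_k2^{-k}f(x_0)\mathbf 1_{B_k}\le2f .$$
Thus $\mu\le\sum_kw_k\mu_k$ and $\sum_kw_k\le2$.

Log-concavity gives $B_k-x_0\subseteq k(B_1-x_0)$. Since $w_1\le1$, it follows that $w_k\le2^{1-k}k^d$. Hence $\sum_{k>L}w_k\le\varepsilon/2$ for some $L=O(d\log d+\log(1/\varepsilon))$.

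Apply Claim A.4 with error $\varepsilon/4$ to each of $B_1,\dots,B_L$. The union of the families misses $\mu$-mass at most $\varepsilon$. Because $d\ge2$, its size is at most
$$\frac nK\cdot\frac{17L}\varepsilon\Bigl(\frac{2^{16}K^2}{\varepsilon^3}\Bigr)^d\le\frac nK\Bigl(\frac{CK^2}{\varepsilon^4}\Bigr)^d=:M(\varepsilon).$$

Let $P(q)$ be the probability of the list $T_K(q)$. The covering bound implies $\Pr[P(q)<\varepsilon/M(\varepsilon)]\le2\varepsilon$. Taking $\varepsilon=e^{-u}$,
$$\Pr\Bigl[\log\frac1{P(q)}>\log\frac nK+d\log(CK^2)+(4d+1)u\Bigr]\le2e^{-u}.$$
Integrating over $u>0$ gives the bound on $H_K=\mathbb E\log(1/P(q))$. ∎

*Proof of Theorem A.2.* By absolute continuity, every set of $\mu$-measure at least $1-\varepsilon$ has $\gamma$-measure bounded below in terms of $\mu$ and $\varepsilon$. It therefore suffices to give every list Gaussian probability $O_d(1/(nK^{2d-3}))$.

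Put $D=d-1$. For every $m\ge m_0(d)$, there are $m$ distinct unit vectors, called *anchors*, such that every direction is within angle $\arctan r$ of one of them, where $r=O_d(m^{-1/D})$. If $K<dm_0$, take $n$ anchors as the catalog, so that every list has probability $O_d(1/n)$. (If also $n<m_0$, any catalog works.) Otherwise set
$$a=\lfloor K/(dm_0)\rfloor,\qquad k=da\le K,\qquad m=\lfloor n/k\rfloor\ge m_0 .$$

Extend each anchor $u$ to an orthonormal basis $u,b_1,\dots,b_D$. Where $u$ is the best anchor, the coordinates $x_l=\langle q,b_l\rangle/\langle q,u\rangle$ lie in $[-r,r]$. Rescale them to $y_l=a^2(x_l+r)/(2r)\in[0,a^2]$. Consider the $k$ functions
$$ai\quad(1\le i\le a),\qquad y_l+j\quad(1\le l\le D,\ 0\le j<a).$$
Each has the form $\langle q,w\rangle/\langle q,u\rangle$ for some vector $w$. The differences $ai-j$ run through $1,\dots,a^2$. So the order of these functions confines $x$ to a cube of side $2r/a^2$. Central projection from the tangent plane to the sphere is 1-Lipschitz. Hence the users in such a cube have Gaussian probability
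$$O_d(r^Da^{-2D})=O_d\bigl(1/(nK^{2d-3})\bigr).$$

Replace each anchor $u$ by its $k$ items $u+\eta w$. Place the remaining $n-mk$ items within distance $\eta$ of the origin. As $\eta\to0$, with probability tending to one, the top $k$ items are those of the best anchor, in the order above. Since $T_K$ determines $T_k$, a sufficiently small $\eta$ gives the required catalog. ∎

### A.2 Entropy of Rankings

Write
$$F=\log n+\min\{K,d\}\log K+d\log\Bigl(1+\frac{K\log n}d\Bigr).$$

**Theorem A.5.**

*(a) $H_K(V;\mu)\le CF$ for every catalog $V$ and every log-concave $\mu$.*

*(b) $H^*(n,K,d)\ge cF$.*

*(c) For fixed $K$ and $d$,*
$$\liminf_{n\to\infty}\bigl(H^*(n,K,d)-\log n\bigr)\ge\frac{d-3}2\log K-\log(2ed).$$

Part (c) shows that, for large $d$, the term of order $d\log K$ in Theorem A.1(b) is necessary for every $K\ge2$.

**Corollary A.6.** *There is an absolute constant $a$ such that the following holds for $K\ge2$ and $n\ge K^a$. If $H_K(V;\mu)\ge\frac23K\log n$ for a log-concave $\mu$, then $d\ge cK\log n$. Conversely, if $d\ge9K\log n+1$, some catalog has $H_K(V;\gamma)\ge\frac23K\log n$.*

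We first prove the halfspace inequality, through the leave-one-out sum known as erasure entropy [15]. Haussler, Kearns and Schapire [9] bounded the information in random labels by the VC dimension, for arbitrary priors. Our proof relies on log-concavity instead.

**Claim A.7.** *Let $X$ be log-concave in $\mathbb R^d$, let $g_1,\dots,g_m$ be nonconstant affine functions, and put $Y_i=\mathbf 1\{g_i(X)>0\}$. Write $Y_{-i}=(Y_j)_{j\ne i}$ and $\Lambda=\sum_iH(Y_i)$. Then*
$$\sum_iH(Y_i\mid Y_{-i})\le8d\qquad\text{and}\qquad H(Y)\le9d\log(1+\Lambda/d).$$

*Proof.* **One dimension.** Let $Z$ have a log-concave density $\varphi$ on $\mathbb R$, with $\alpha=\Pr[Z>0]\in(0,1)$. Let $m_\pm=\mathbb E[\,|Z|\mid\pm Z>0]$, and let $h$ be the binary entropy function. We show that
$$h(\alpha)\le8\varphi(0)(m_++m_-).\tag{2}$$
By symmetry, assume $\alpha\le1/2$. The survival function is log-concave, so $\Pr[Z>-t]\le\alpha e^{\lambda t}$ with $\lambda=\varphi(0)/\alpha$. Therefore
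$$m_-\ge\int_0^{\log(1/\alpha)/\lambda}(1-\alpha e^{\lambda t})\,dt=\frac{\log(1/\alpha)-(1-\alpha)}\lambda .$$
For $\alpha\le1/2$ we have $1-\alpha\le\frac34\log(1/\alpha)$ and $h(\alpha)\le2\alpha\log(1/\alpha)$. This proves (2).

**One cell.** Let $X$ have law $\mu$ and density $f$. Let $E$ be an open cell of the arrangement with $\mu(E)>0$, and put $z_E=\mathbb E[X\mid X\in E]$. Call $i$ *active* for $E$ if flipping only sign $i$ gives another cell $E'$ of positive probability.

For active $i$, let $\varphi_{E,i}$ be $\mu(E\cup E')$ times the density at $0$ of $g_i(X)$, conditioned on $X\in E\cup E'$. This conditional density is log-concave. It is continuous at $0$, which is interior to its support. We show that
$$\sum_{i\text{ active}}\varphi_{E,i}\,|g_i(z_E)|\le d\,\mu(E).\tag{3}$$

For $s\in(0,1)$, let $E_s=sz_E+(1-s)E\subseteq E$. Log-concavity, followed by Jensen's inequality for the convex function $f^{-s}$, gives
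$$\mu(E_s)\ge(1-s)^d\int_Ef(z_E)^sf(x)^{1-s}\,dx\ge(1-s)^d\mu(E).$$
The set $E\setminus E_s$ thus has measure at most $sd\,\mu(E)$. It contains each slab $\{x\in E:|g_i(x)|\le s|g_i(z_E)|\}$. For active $i$, this slab has measure $s\varphi_{E,i}|g_i(z_E)|+o(s)$.

Distinct active indices have distinct hyperplanes. If these are parallel, the slabs are disjoint for small $s$. Otherwise the slabs overlap in measure $O(s^2)$, because two-dimensional marginals of $f$ are bounded. Dividing by $s$ and letting $s\to0$ proves (3).

**Summing over cells.** Apply (2) to $g_i(X)$ conditioned on each value of $Y_{-i}$ that leaves $Y_i$ undetermined. The numbers $m_\pm$ are then $|g_i(z_E)|$ and $|g_i(z_{E'})|$. By (3),
$$\sum_iH(Y_i\mid Y_{-i})\le8\sum_E\sum_{i\text{ active}}\varphi_{E,i}|g_i(z_E)|\le8d .$$

**Sampling.** Let $R$ contain each index independently with probability $p$, and put $\Phi(p)=\mathbb E_RH(Y_R)$. Differentiate this polynomial and apply the first inequality to the subfamily $R$:
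$$p\,\Phi'(p)=\mathbb E_R\sum_{i\in R}H(Y_i\mid Y_{R\setminus\{i\}})\le8d .$$
Subadditivity gives $\Phi(p)\le p\Lambda$. Hence $H(Y)=\Phi(1)\le p\Lambda+8d\log(1/p)$. Take $p=d/(d+\Lambda)$ and use $x/(1+x)\le\log(1+x)$. ∎

*Proof of Theorem A.5(a).* Sample each item into $R$ independently with probability $1/(2K)$. Let $j$ be the best sampled item for $q$, and let $U$ be the set of items ranked above $j$. If $R$ is empty, put $j=0$ and $U=[n]$. Let $N=|U|$, and let $\sigma=T_N(q)$ be the ordered list of $U$.

The variable $N$ is a truncated geometric variable independent of $q$. It satisfies
$$\Pr[N\ge K]\ge\tfrac12,\qquad\mathbb EN\le2K-1,\qquad\mathbb EN^2\le8K^2 .$$
Each of $R$ and $N$ is independent of $q$, and $\sigma$ determines $N$. Therefore
$$H(\sigma\mid R)=I(q;\sigma,R)\ge I(q;\sigma)=H(\sigma\mid N)\ge\tfrac12H_K(V;\mu).$$
On the other hand,
$$H(\sigma\mid R)\le\log n+H(U\mid R,j)+H(\sigma\mid U).$$

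Given $(R,j)$ with $j\ne0$, the user is conditioned on a convex cone and remains log-concave. The set $U$ records the signs of the functions $\langle q,v_i-v_j\rangle$. Put $\alpha_i=\Pr[i\in U\mid R,j]$ and $\bar N=\sum_i\alpha_i$. By concavity,
$$\sum_ih(\alpha_i)\le\sum_i\alpha_i\log\frac e{\alpha_i}\le\bar N\log\frac{en}{\bar N}\le\bar N\log n+1 .$$
Claim A.7 and Jensen's inequality now give
$$H(U\mid R,j)\le9d\log\Bigl(1+\frac{2K\log n+1}d\Bigr)=O(F).$$

Finally, $N\ge1$ vectors have at most $\min\{N^N,N^{2d}\}$ representable orders [5, 11]. We have $\mathbb E\log\max\{N,1\}\le\log(2K)$. Using $\log N\le\log(2K)+N/(2K)$, we also have $\mathbb E[N\log N]\le2K\log(2K)+4K$. Thus
$$H(\sigma\mid U)=O\bigl(\min\{K,d\}\log(2K)\bigr)=O(F).\qquad∎$$

For the lower bounds, we estimate the user's direction from the list, as in the standard converse of rate–distortion theory.

**Claim A.8.** *Let $D=d-1$ and $k\le K$. Draw the items independently from $\gamma$, or independently and uniformly from the unit sphere. For an independent $q\sim\gamma$, let $s_i$ be the component along $q$ of the $i$-th ranked item. Let $\rho_i$ be the length of its orthogonal component. Then*
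$$H^*(n,K,d)\ge\frac D2\,\mathbb E\log\Bigl(1+\frac{(s_1+\dots+s_k)^2}{\rho_1^2+\dots+\rho_k^2}\Bigr)-1 .$$

*Proof.* Let $\theta$ be the angle between $q$ and a fixed nonzero vector. Then $\sin^2\theta$ has distribution $\mathrm{Beta}(D/2,1/2)$, which stochastically dominates $\mathrm{Beta}(D/2,1)$. So $\Pr[\sin^D\theta\le x]\le x$. Conditioned on any event of probability $P$, we get $\Pr[\sin^D\theta\le Px]\le x$. The conditional mean of $\log(1/\sin^D\theta)$ is therefore at most $\log(1/P)+1$.

Fix the catalog. Apply this to the event defining each list, using the sum $z$ of the list's first $k$ vectors, which is nonzero almost surely. Averaging over the lists gives
$$H_K(V;\gamma)\ge\frac D2\,\mathbb E_q\log\Bigl(1+\frac{(s_1+\dots+s_k)^2}{\|z_\perp\|^2}\Bigr)-1,$$
where $z_\perp$ is the component of $z$ orthogonal to $q$.

Now average over the catalog. Given $q$ and all $(s_i,\rho_i)$, the orthogonal components are independent and centered. Thus $\|z_\perp\|^2$ has conditional mean $\rho_1^2+\dots+\rho_k^2$. Jensen's inequality for the convex function $y\mapsto\log(1+A/y)$, $A\ge0$, finishes the proof. ∎

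For Gaussian items, the $\rho_i^2$ have mean $D$ and are independent of the $s_i$. A second use of Jensen's inequality gives, for every $t\ge0$,
$$H^*(n,K,d)\ge\frac D2\Pr[s_k\ge t]\,\log\Bigl(1+\frac{kt^2}D\Bigr)-1 .\tag{4}$$
Here $s_k$ is the $k$-th largest of $n$ independent standard normal variables.

*Proof of Theorem A.5(b).* We use three catalogs.

First, a regular $n$-gon centered at the origin has a uniformly distributed top item. So $H^*\ge\log n\ge\log2$. This lets us absorb additive constants, and it settles the case $n<4$.

Second, let $r=\min\{K,d\}$. Take the basis vectors $e_1,\dots,e_r$, together with $n-r$ items tending to the origin. Let $S=\{i\le r:q_i>0\}$. With probability tending to one, the list begins with the items of $S$. Given $S$, their relative order is uniform. Hence
$$H^*\ge\mathbb E\log(|S|!)\ge\tfrac12\log(\lceil r/2\rceil!),$$
and so $r\log r=O(H^*)$.

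Third, for $n\ge4$ use (4) with $k=\min\{K,\lfloor n/4\rfloor\}\ge K/8$. Choose $t$ with Gaussian upper tail $k/n\le1/4$, so that $t^2\ge c\log(n/k)$. A binomial variable with integer mean $k$ has median $k$, so $\Pr[s_k\ge t]\ge1/2$. Moreover, $k\log(n/k)\ge\frac K{16}\log(4n/K)$. It follows that
$$G:=d\log\Bigl(1+\frac{K\log(4n/K)}d\Bigr)=O(H^*).$$

It remains to combine these bounds. We have $r\log K=r\log r+r\log(K/r)\le r\log r+G$. Also
$$d\log\Bigl(1+\frac{K\log n}d\Bigr)\le G+d\log\Bigl(1+\frac{K\log K}d\Bigr)\le G+2r\log K,$$
where the last step uses $\log(1+x)\le x$ and $1+K\log K\le K^2$. Thus $F=O(H^*)$. ∎

*Proof of Theorem A.5(c).* Use Claim A.8 with spherical items and $k=K$. Let $\theta$ be the angle between $q$ and its $K$-th item. Let $A$ be the normalized area of a cap of angle $\theta$. Then $A$ is the $K$-th smallest of $n$ independent uniform variables. So $\mathbb EA=K/(n+1)$, and $\mathbb E\log(1/A)\ge\log(n/K)$.

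Suppose that $\theta\le\pi/2$. Let $\kappa_d$ be the volume of the unit $d$-ball. A cap is at least as large as its base, and $\kappa_d\le2\kappa_D$. Therefore
$$A\ge\frac{\kappa_D\sin^D\theta}{d\kappa_d}\ge\frac{\sin^D\theta}{2d}.$$
The quantity averaged in Claim A.8, including the factor $D/2$, is then at least
$$\frac D2\log(1+K\cot^2\theta)\ge\log\frac1{2dA}+\frac D2\log\bigl(1+(K-1)\cos^2\theta\bigr).$$
If $\theta>\pi/2$, that quantity is still at least $\log\frac1{2dA}$, which is negative. As $n\to\infty$, we have $\theta\to0$ in probability. Hence
$$H^*\ge\log\frac n{2dK}+\frac{d-1}2\log K-1-o(1).\qquad∎$$

*Proof of Corollary A.6.* Let $C$ be the constant of Theorem A.5(a), and take $a\ge6C$. Suppose that $H_K(V;\mu)\ge\frac23K\log n$.

If $K\ge6C$, each of the first two terms of $CF$ is at most $\frac16K\log n$. With $x=d/(K\log n)$, the third term gives
$$\frac1{3C}\le x\log\Bigl(1+\frac1x\Bigr)\le\sqrt x .$$
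If $2\le K<6C$, Theorem A.1(b) gives $\frac K6\log n\le(\frac23K-1)\log n=O(d)$. In both cases $d\ge cK\log n$.

For the converse, use (4) with $k=K$ and $t^2=1.8\log n$. The Gaussian tail at $t$ is $\Omega(n^{-0.9}/\sqrt{\log n})$. This is at least $100K/n$ when $a$ is large enough. Chebyshev's inequality then gives $\Pr[s_K\ge t]\ge0.98$. If $D\ge9K\log n$, then $Kt^2/D\le0.2$, and $\log(1+x)\ge0.9x$ on $[0,0.2]$. Consequently
$$H^*\ge0.79K\log n-1>\tfrac23K\log n$$
for sufficiently large $a$. ∎
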